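\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}

\begin{document}
\title[A short proof for fair non-stationary bandits]
{A short proof of the regret bound for non-stationary multi-armed bandits with fairness constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bandit algorithm is called fair if, with high probability, it favours one arm over another only when the first has a larger mean reward. For $k$ arms whose means vary slowly over a horizon $T$, Shaarad and Dukkipati proposed the algorithm \textsc{Fair-UCB}e, which has a parameter $\alpha$, and gave two guarantees: (i) it is $2T^{-\alpha/2}$-fair, and (ii) its dynamic regret is $O\big(k^{3/2}T^{1-\alpha/2}\sqrt{\log(kT)}\big)$. We give a short, self-contained proof of both. The regret is charged to the confidence interval of the arm that is actually played, so the proof needs no burn-in period and no lower bound on the number of samples of an arm. It also closes two gaps in the original analysis, gives an explicit constant, and dispenses with one of the constraints on $\alpha$.
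\end{abstract}

\maketitle

\section{Introduction}
In a multi-armed bandit problem, a learner repeatedly selects one of $k$ arms and observes a random reward from that arm alone. When the arms stand for people, a large total reward is not the only concern. \citet{joseph2016} proposed that, even while it is learning, an algorithm should give one arm a better chance than another only if the first arm really is better. Their algorithm keeps a confidence interval for each arm and treats arms with overlapping intervals equally.

What happens if the arms change over time? An arm that was rightly set aside may improve, and ignoring it then becomes unfair. \citet{shaarad2020} addressed this with \textsc{Fair-UCB}e, which estimates each mean from a window of recent samples and occasionally plays an arm uniformly at random. Their analysis rests on four lemmas. It waits until exploration has filled the window of every arm, and then bounds the regret by an integral of the common width of the intervals.

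This wait is unnecessary. A wide interval causes regret only while its arm is a candidate for exploitation, and every candidate is played with probability at least $1/k$. It is therefore enough to add up the widths of the arms that are played, and that sum has a deterministic bound.

\subsection*{Contributions}
We prove both theorems of \citet{shaarad2020}, for the same algorithm, with the same confidence level, and for all the parameters they allow. Apart from elementary estimates, the proof uses only Hoeffding's lemma and the maximal inequality for nonnegative supermartingales. The techniques are known. Charging regret to the played arm comes from the work of \citet{joseph2016linear} on fair linear bandits, the Gaussian mixture that controls the noise goes back to \citet{robbins1970}, and the division of time into blocks is kept from \citet{shaarad2020}. Our contribution is the shorter and complete argument obtained by combining them.

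\section{Preliminaries}
There are $k$ arms and a horizon $T\ge2$. We write $[n]=\{1,\dots,n\}$, and logarithms are natural. For each $i\in[k]$ and $t\in[T]$, a distribution $\mathcal P_i^t$ on $[0,1]$ with mean $\mu_i^t$ is fixed in advance. For a known $\kappa>0$, the means satisfy
\[
|\mu_i^{t+1}-\mu_i^t|\le T^{-\kappa}\qquad(i\in[k],\ t<T).
\]
Let $h^t$ be the record of arms and rewards before time $t$. Given $h^t$, the learner draws an arm $i^t$, choosing $i$ with probability $p_i^t$. Given $h^t$ and $i^t$, the reward $r_t$ has distribution $\mathcal P_{i^t}^t$.

\begin{definition}[$\delta$-Fairness; \citealp{joseph2016}]
An algorithm is $\delta$-fair if, outside an event of probability at most $\delta$, the implication $p_i^t>p_j^t\Rightarrow\mu_i^t>\mu_j^t$ holds for all $i,j\in[k]$ and $t\in[T]$.
\end{definition}

Performance is measured by the dynamic regret
\[
R(T)=\E\sum_{t=1}^T\Big(\max_{i\in[k]}\mu_i^t-\mu_{i^t}^t\Big).
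\]
We use two textbook facts.
\begin{itemize}
\item \emph{Hoeffding's lemma} \citep{hoeffding1963}. If $X$ takes values in $[0,1]$, then $\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$.
\item \emph{The maximal inequality} \citep{ville1939}. A nonnegative supermartingale that starts at $1$ ever reaches $[x,\infty)$, where $x>0$, with probability at most $1/x$.
\end{itemize}

\section{\textsc{Fair-UCB}e Algorithm}
The algorithm has two parameters $\alpha$ and $\epsilon$. We assume only that
\begin{equation}\label{eq:parameters}
0<\alpha\le1,\qquad T^\epsilon\ge\log T,\qquad 2\alpha+\epsilon\le\kappa.
\end{equation}
\citet{shaarad2020} require
\[
T^\epsilon>\frac{\log T}{2\log(18/11)},\qquad
0<\alpha<\min\Big\{2-\sqrt{2\epsilon+1},\ \frac{\kappa-\epsilon}2,\ 1\Big\},
\]
which implies \eqref{eq:parameters} because $2\log(18/11)<1$. Put
\[
\gamma=T^{-\alpha/2},\qquad D=kT^{\alpha/2+\epsilon},\qquad
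L_t=\log\frac{k\pi^2t^2}{3\gamma}.
\]
Let $n_i^t$ be the number of plays of arm $i$ before time $t$. The \emph{window} $U_i^t$ consists of the times of the latest
\[
\tau_i^t=\min\{n_i^t,\lceil t^\alpha/k\rceil\}
\]
of these plays, and $\hat\mu_i^t$ is the average reward over the window. The confidence interval is $I_i^t=[\hat\mu_i^t-c_i^t,\hat\mu_i^t+c_i^t]\cap[0,1]$, where\footnote{This is the radius in Lemma 5.3 and Section 5.2 of \citet{shaarad2020}. Their pseudocode misprints the term $-\kappa$ in the exponent of $T$ as $+3$, which would make every interval equal to $[0,1]$.}
\begin{equation}\label{eq:radius}
c_i^t=\sqrt{\frac{L_t}{2\tau_i^t}}+DT^{-\kappa}\,\frac{\tau_i^t+3}{2}.
\end{equation}
An arm that has not yet been played has $I_i^t=[0,1]$.

\begin{definition}[Active set]
The active set $B_t$ consists of the arms whose intervals lie in the rightmost connected component of $\bigcup_i I_i^t$. Equivalently, these are the arms joined by a chain of overlapping intervals to an arm with the highest upper confidence bound.
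\end{definition}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{Fair-UCB}e \citep{shaarad2020}}
\For{$t=1,\dots,T$}{
Compute the intervals $I_1^t,\dots,I_k^t$ and the active set $B_t$\;
With probability $\gamma$, draw $i^t$ uniformly from $[k]$ (explore)\;
Otherwise, draw $i^t$ uniformly from $B_t$ (exploit)\;
Play $i^t$ and record $r_t$\;
}
\end{algorithm}

\begin{theorem}\label{thm:fair}
Under \eqref{eq:parameters}, \textsc{Fair-UCB}e is $\delta$-fair for every $\delta\ge2T^{-\alpha/2}$.
\end{theorem}

\begin{theorem}\label{thm:regret}
Under \eqref{eq:parameters}, \textsc{Fair-UCB}e has regret
\[
R(T)\le15\,k^{3/2}\,T^{1-\alpha/2}\sqrt{L_T}.
\]
\end{theorem}

\begin{remark}
Let $\Lambda=\log\big(\sqrt{k\pi^2/6}\;T^{1+\alpha/4}\big)$. Then $L_T=2\Lambda+\log2\le3\Lambda$, so $R(T)\le26\,k^{3/2}T^{1-\alpha/2}\sqrt\Lambda$. This is the bound in Theorem 3.2 of \citet{shaarad2020}, with an absolute constant.
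\end{remark}

\section{Discussion}
The original proof shows that the samples of each arm are recent, that they are numerous, and that their average is concentrated. It then estimates an integral by changes of variables and integration by parts. In the proof below, the second step is gone, and the integral is replaced by two sums of powers. The first step takes one use of $1-x\le e^{-x}$ and needs no auxiliary calculus lemmas. Two of the differences also affect correctness.

\subsection{On the Burn-in Period}
\citet[Section 5.1.2]{shaarad2020} write off the first $M=T^{(\alpha/2+\epsilon)/(1-\alpha)}$ steps, and so need $M\le T^{1-\alpha/2}$. For $\alpha<1$ this means $\alpha\le2-\sqrt{2\epsilon+2}$, whereas their theorem allows $\alpha<2-\sqrt{2\epsilon+1}$. For positive $\epsilon$, their argument thus covers only values of $\alpha$ below $2-\sqrt2\approx0.586$. Some restriction is inherent in that approach. If $\alpha>2/3$, exploration gives an arm $T^{1-\alpha/2}/k$ plays on average, too few to fill a window of size $T^\alpha/k$.

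Our proof never asks whether a window is full. It even applies at $\alpha=1$, where for $\kappa\ge2+\epsilon$ it gives the rate $O\big(\sqrt{k^3T\log(kT)}\big)$ that \citet{joseph2016} obtained for stationary arms.

\subsection{On Adaptive Sampling}
\citet[Section 5.1.3]{shaarad2020} apply Hoeffding's inequality to the latest $\tau$ rewards of an arm as if they formed a fixed sample. However, the position of the window depends on the rewards, and such an application is not valid in general. A learner who abandons a Bernoulli$(1/2)$ arm after $\tau$ consecutive zeros, for example, holds a window with average zero from then on. Lemma~\ref{lem:noise} shows that the radius \eqref{eq:radius} is nevertheless valid as it stands. This repair is our only use of the maximal inequality, and the regret bound alone does not need it (see the remark at the end of Section~\ref{sec:proofs}).

\section{Proofs for Theorems \ref{thm:fair} and \ref{thm:regret}}\label{sec:proofs}
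Both theorems are trivial if $k=1$. They are also trivial if $\gamma\ge1/2$, since then $\delta\ge1$ and, as $L_T\ge1$, the regret bound exceeds $T$. From here on, $k\ge2$ and $\gamma<1/2$.

\subsection{Proof of Theorem \ref{thm:fair}}
Let $C_t$ be the event that $\mu_i^t\in I_i^t$ for every arm $i$. It is determined by $h^t$. The algorithm uses the probabilities
\begin{equation}\label{eq:probabilities}
p_i^t=\frac\gamma k\quad(i\notin B_t),\qquad
p_i^t=\frac\gamma k+\frac{1-\gamma}{|B_t|}\ge\frac1k\quad(i\in B_t).
\end{equation}
So $p_i^t>p_j^t$ forces $i\in B_t$ and $j\notin B_t$. Then $I_j^t$ lies strictly to the left of $I_i^t$, and on $C_t$ we get $\mu_i^t>\mu_j^t$. It therefore suffices to prove
\begin{equation}\label{eq:coverage}
\Prob(C_1\cap\dots\cap C_T)\ge1-2\gamma.
\end{equation}
We use one lemma for each term of \eqref{eq:radius}. Both are proved in the Appendix.

\begin{lemma}[Age of samples]\label{lem:age}
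With probability at least $1-\gamma$, for all $i$, $t$ and $j\le n_i^t$, the $j$th latest play of arm $i$ before time $t$ took place after time $t-(j+1)D$.
\end{lemma}

\begin{lemma}[Noise in a window]\label{lem:noise}
With probability at least $1-\gamma$, for all $i$ and $t$, the sum $S_i^t=\sum_{u\in U_i^t}(r_u-\mu_i^u)$ satisfies $2(S_i^t)^2\le\tau_i^tL_t$.
\end{lemma}

When both conclusions hold and $\tau=\tau_i^t\ge1$,
\[
|\hat\mu_i^t-\mu_i^t|
\le\frac{|S_i^t|}{\tau}+\frac1\tau\sum_{u\in U_i^t}|\mu_i^u-\mu_i^t|
\le\sqrt{\frac{L_t}{2\tau}}+\frac1\tau\sum_{j=1}^{\tau}(j+1)DT^{-\kappa}=c_i^t.
\]
If $\tau=0$, the interval is $[0,1]$. This proves \eqref{eq:coverage}. \qed

\subsection{Proof of Theorem \ref{thm:regret}}
We may assume $k\le T^\alpha$, since otherwise the bound exceeds $T$. Let $\ell_t=|I_{i^t}^t|$ be the length of the interval of the arm played at time $t$.

On $C_t$, a best arm is active. The union of the active intervals is itself an interval, so by \eqref{eq:probabilities} the mean of each active arm falls short of the best mean by at most
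\[
\sum_{i\in B_t}|I_i^t|\le k\sum_{i\in[k]}p_i^t\,|I_i^t|=k\,\E[\ell_t\mid h^t].
\]
Exploration has probability $\gamma$, and $C_t$ fails with probability at most $2\gamma$. In either case the regret of the step is at most $1$. Hence
\begin{equation}\label{eq:charge}
R(T)\le3\gamma T+k\,\E\sum_{t=1}^T\ell_t.
\end{equation}

We bound $\sum_t\ell_t$ for an arbitrary sequence of plays. By \eqref{eq:parameters} we have $DT^{-\kappa}\le kT^{-3\alpha/2}$, and also $\tau_i^t+3\le T^\alpha/k+4\le5T^\alpha/k$. So if the arm $i^t$ has been played $n\ge1$ times before, \eqref{eq:radius} gives
\[
\ell_t\le\sqrt{2L_T}\,\Big(n^{-1/2}+\sqrt k\,t^{-\alpha/2}\Big)+5\gamma.
\]
Suppose that arm $i$ is played $m_i$ times in all. By the Cauchy--Schwarz inequality, the terms $n^{-1/2}$ add up to at most $\sum_i2\sqrt{m_i}\le2\sqrt{kT}$. The terms $t^{-\alpha/2}$ add up to at most $2T^{1-\alpha/2}=2\gamma T$. The first plays of the arms contribute at most $k\le\sqrt{kT}$. Since $\sqrt T\le\gamma T$, we obtain
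\[
\sum_{t=1}^T\ell_t\le\big(4\sqrt{2L_T}+6\big)\sqrt k\,\gamma T.
\]
Now \eqref{eq:charge} yields $R(T)\le\big(4\sqrt{2L_T}+9\big)k^{3/2}\gamma T\le15\,k^{3/2}\gamma T\sqrt{L_T}$. \qed

\begin{remark}
This proof uses only that $\Prob(C_t)\ge1-2\gamma$ for each single $t$. For that purpose a plain union bound can replace Lemma~\ref{lem:noise}. Fix $t$, $i$ and a possible value $1\le n<t$ of $n_i^t$. This fixes $\tau$, and the window consists of the plays of $i$ numbered $n-\tau+1,\dots,n$. Let $S$ be the sum of $r_u-\mu_i^u$ over those of these plays that occur. Hoeffding's lemma, applied conditionally, gives $\E e^{\lambda S}\le e^{\lambda^2\tau/8}$, so $\Prob(2S^2>\tau L_t)\le2e^{-L_t}$. The sum over $i$ and $n$ is at most $2kte^{-L_t}\le\gamma$.
\end{remark}

\section{Related work}
The algorithm and both guarantees are due to \citet{shaarad2020}, and we know of no other proof of them. Lemma~\ref{lem:age} and its use to bound the drift are a shortened form of their block argument. The notion of fairness, the active set, and the deduction of fairness from valid intervals come from \citet{joseph2016}. A recent development of that notion, for contextual bandits with corrupted rewards, is given by \citet{zhang2026}. Without fairness constraints, sliding windows were analysed by \citet{garivier2011}, and growing windows for slowly varying means by \citet{wei2018}.

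The closest precedent for our regret argument is the analysis of \textsc{RidgeFair} by \citet{joseph2016linear}. For stationary linear bandits, they relate the total width of a chain to the widths of the selected actions. \citet{gillen2018} also bound regret through expected widths, under a different fairness constraint.

Averaging exponential supermartingales over a Gaussian parameter is the method of mixtures \citep{robbins1970,robbinssiegmund1970}, which \citet{abbasi2011} applied to bandits. \citet{maillard2019} uses it in change-point detection to obtain bounds that are uniform over both ends of a window. A union bound over the number of plays, as in our last remark, is standard, and \citet{seznec2020} use one for windows of latest samples.

\section{Conclusion}
Fairness of \textsc{Fair-UCB}e follows from one bound on the age of the samples in a window and one bound on their noise. The regret bound then follows by summing the widths of the played arms. The windows need not be full at any stage, so both guarantees hold for every $\alpha\in(0,1]$ with $2\alpha+\epsilon\le\kappa$, provided $T^\epsilon\ge\log T$.

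\appendix
\section{Proofs of Lemmas \ref{lem:age} and \ref{lem:noise}}

\subsection{Proof of Lemma \ref{lem:age}}
Since $k\ge2$, $\gamma<1/2$ and $\alpha\le1$, we have $\gamma/k<1/4$, $T>4$ and $T^\epsilon\ge\log T>4/3$. Call the intervals $((m-1)D,mD]$, for integers $1\le m\le T/D$, \emph{blocks}. Each contains at least $D-1$ time steps. By \eqref{eq:probabilities}, a given arm goes unplayed in a given block with probability at most
\[
(1-\gamma/k)^{D-1}\le\tfrac43e^{-\gamma D/k}=\tfrac43e^{-T^\epsilon}\le\frac4{3T}.
\]
There are at most $kT/D=\gamma T^{1-\epsilon}\le\frac34\gamma T$ pairs of an arm and a block. So, with probability at least $1-\gamma$, every arm is played in every block.

On this event, let $u$ be the time of the $j$th latest play of $i$ before $t$. The interval $(u,t)$ contains only $j-1$ plays of $i$, hence at most $j-1$ whole blocks. Therefore $t-u<(j+1)D$. \qed

\subsection{Proof of Lemma \ref{lem:noise}}
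We index windows by their starting time $s\in[T]$, which also determines the arm. For $s\le t\le T$, let $N_{s,t}$ be the number of times $u\in[s,t)$ with $i^u=i^s$, and let $S_{s,t}$ be the sum of $r_u-\mu_{i^u}^u$ over these times. Fix $s$. By Hoeffding's lemma, for each real $\lambda$ the process $\exp(\lambda S_{s,t}-\lambda^2N_{s,t}/8)$, $t\ge s$, is a supermartingale for the filtration $\sigma(h^t,i^t)$, and it starts at $1$. The same is true of its average over a centred Gaussian $\lambda$ of variance $16$, which is
\[
W_{s,t}=\frac1{\sqrt{4N_{s,t}+1}}\exp\bigg(\frac{8S_{s,t}^2}{4N_{s,t}+1}\bigg).
\]
We have $\sum_{s\ge1}(s+1)^{-3/2}=\zeta(3/2)-1<5/3$. So the maximal inequality and a union bound over $s$ show that, with probability at least $1-\gamma$,
\[
W_{s,t}\le\frac{5(s+1)^{3/2}}{3\gamma}\qquad\text{for all }s\le t\le T.
\]

On this event, take a nonempty window $U_i^t$ (for an empty one there is nothing to prove) and let $s<t$ be its first element. Then $N_{s,t}=\tau_i^t$ and $S_{s,t}=S_i^t$; call these $\tau$ and $S$. Since $|S|\le\tau$,
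\[
\frac{2S^2}\tau-\frac{8S^2}{4\tau+1}=\frac{2S^2}{\tau(4\tau+1)}\le\frac12.
\]
Using $4\tau+1\le4t$, $s+1\le t$ and $10\sqrt e<2\pi^2\le k\pi^2$, we conclude that
\[
e^{2S^2/\tau}\le\sqrt{e(4\tau+1)}\;W_{s,t}\le\frac{10\sqrt e\,t^2}{3\gamma}\le e^{L_t}.
\]
Thus $2S^2\le\tau L_t$. \qed

\end{document}
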